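\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\bE{{\mathbf{E}}}
\def\bR{{\mathbf{R}}}
\def\Prob{{\mathrm{Prob}}}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\newtheorem{proposition}{Proposition}[section]

\title{Online bounds for ``generalized'' generalized linear models:\\ A proof by conditioning on the first observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration theorem of Juditsky, Nemirovski, Xie and Xu for generalized generalized linear models (GGLM), with the original assumptions and constants. The argument adapts a classical device of ruin theory: the tail bound serves as its own induction hypothesis, and conditioning on the first observation merely shifts the threshold. The online bound and the worst-case bound are then two substitutions into one inequality. We also prove the accompanying recovery guarantee, and show by examples that the constants in the concentration theorem cannot be reduced.
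\end{abstract}

\section{Introduction}

Our purpose is to simplify the proof of the main result of Juditsky, Nemirovski, Xie and Xu \cite[Proposition 4.1]{JNXX}. Following \cite{JN,JNXX20}, they estimate the parameters of a generalized linear model with dependent observations by solving a monotone variational inequality (VI). Their result controls the empirical vector field at the true parameter in two ways: by an online bound computed from the observed trajectory, and by a worst-case bound of large deviation type. Their confidence sets rest on it.

The proof in \cite{JNXX} runs two recursions for exponential moments, one for each bound, and converts each into a tail estimate by Markov's inequality. The shortest alternative we know is to derive both bounds from the martingale Chernoff inequality \cite[Lemma A.2]{FR}; see also \cite{Freedman,HRMS}. Written out in full, that route has two stages. One first verifies that an exponential process is a supermartingale. One then applies Ville's maximal inequality \cite{Ville}, usually proved by optional stopping, or, for a fixed horizon, Markov's inequality. The later work \cite{ZLX,LX} on VI estimation treats independent observations.

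The proof below has a single stage, an induction on the tail probability itself whose step takes one display. It needs no exponential moment of a sum, no auxiliary process and no stopping time. The device is not ours: for i.i.d.\ increments it is the textbook proof of Lundberg's ruin inequality \cite[Chapter 4]{KGDD}, and it has close relatives in queueing \cite{Kingman} and gambling theory \cite{DS}. The link between the two bounds is also noted, in terms of quantiles, in the remark following \cite[Proposition 4.1]{JNXX}. Our contribution is to reduce the whole theorem to this device. The saving over \cite{JNXX} is substantial. The saving over the leanest fixed-horizon supermartingale argument is modest: two elementary stages become one, and that one also gives uniformity in time.

Sections \ref{sec:model} and \ref{sec:VI} describe the model and the estimate. Section \ref{sec:main} contains the guarantees and their proofs, and Section \ref{sec:sharp} illustrates the sharpness of the constants.

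\vspace{.1in}\noindent
{\bf Notation:} We write $[x]_j$ for the $j$th entry of a vector $x$, and $e_j$ for the $j$th standard basis vector. Empty sums equal zero. Functions of the observations are assumed measurable, and relations between conditional expectations hold almost surely.

\section{The model}\label{sec:model}

The data are pairs $\upsilon_t=(\zeta_t,H_t)$, $t=1,2,\ldots$, consisting of a response $\zeta_t\in\bR^{n_t}$ and a matrix of predictors $H_t\in\bR^{\kappa\times n_t}$. We put $\upsilon^t=(\upsilon_1,\ldots,\upsilon_t)$. In a GGLM,
\[
\bE\{\zeta_t\,|\,\upsilon^{t-1},H_t\}=\Phi_t(H_t^T\beta),
\]
where
\begin{itemize}
\item the unknown parameter $\beta$ belongs to a given convex compact set $\cB\subset\bR^\kappa$;
\item the known link $\Phi_t$ is continuous and monotone, that is, $\langle\Phi_t(u)-\Phi_t(v),u-v\rangle\geq0$, on a closed convex domain containing all possible values of $H_t^Tz$, $z\in\cB$.
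\end{itemize}
No other restriction is placed on the dependence between observations. We denote the residuals by
\[
\xi_t=\Phi_t(H_t^T\beta)-\zeta_t,
\]
and call a quantity with index $t$ {\sl predictable} if it is a deterministic function of $(\upsilon^{t-1},H_t)$.

\section{Recovery by a variational inequality}\label{sec:VI}

Given a horizon $N$ and predictable weights $\Lambda_t>0$, the empirical vector field is
\[
F(z)=\frac1N\sum_{t=1}^N\Lambda_t^{-1}H_t\left[\Phi_t(H_t^Tz)-\zeta_t\right],\qquad z\in\cB.
\]
It inherits continuity and monotonicity from the links. A point $z\in\cB$ is a {\sl strong solution} of the associated VI if $\langle F(z),w-z\rangle\geq0$ for all $w\in\cB$, and a {\sl weak solution} if $\langle F(w),w-z\rangle\geq0$ for all $w\in\cB$. The estimate $\widehat\beta$ is a solution of this VI.

The estimate exists because every continuous vector field on a nonempty convex compact subset of $\bR^\kappa$ admits a strong solution \cite{HS}. This is the only result we quote, and the proof of the main theorem does not use it.

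\section{Performance Guarantees}\label{sec:main}

\subsection{Concentration of the empirical field}

The main theorem concerns averages of residuals with predictable matrix weights $E_t$. The choice $E_t=\Lambda_t^{-1}H_t$ gives the vector $F(\beta)$.

\begin{proposition}[Concentration; {\cite[Proposition 4.1]{JNXX}}]\label{prop:main}
Let $P_t$ be deterministic matrices, and let $\Psi_t=\Psi_{t,\upsilon^{t-1},H_t}:\bR_+\to\bR$ be predictable continuous nondecreasing functions. Suppose that for every $t$ and every value of $(\upsilon^{t-1},H_t)$, the conditional law of $\zeta_t$ obeys
\begin{equation}\label{eq:mgf}
\ln\bE\{\exp\{h^T\zeta_t\}\,|\,\upsilon^{t-1},H_t\}\leq h^T\Phi_t(H_t^T\beta)+\Psi_t(\|P_th\|_1)\quad\forall h\in\bR^{n_t}.
\end{equation}
For predictable $m\times n_t$ matrices $E_t$, set
\[
G=\frac1N\sum_{t=1}^NE_t\xi_t,\qquad\Theta_{tj}=\|P_tE_t^Te_j\|_1.
\]
{\rm (i)} For all $\alpha_1,\ldots,\alpha_K>0$, $\epsilon\in(0,1)$ and $j\leq m$,
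\begin{equation}\label{eq:online}
\Prob\left\{|[G]_j|>\min_{1\leq i\leq K}\left[\alpha_i\ln\frac{2K}{\epsilon}+\alpha_i\sum_{t=1}^N\Psi_t\Big(\frac{\Theta_{tj}}{N\alpha_i}\Big)\right]\right\}\leq\epsilon.
\end{equation}
{\rm (ii)} Suppose that $\Psi_t\leq\Psi$ and $\Theta_{tj}\leq\Theta$ for all $t$, $j$ and all trajectories, with a deterministic continuous nondecreasing $\Psi:\bR_+\to\bR_+$ and a constant $\Theta\in(0,\infty)$. Then for all $\delta\geq0$,
\begin{equation}\label{eq:worst}
\Prob\{\|G\|_\infty>\delta\}\leq2m\exp\{-N\Psi_*(\delta/\Theta)\},\quad\Psi_*(s)=\sup_{\gamma\geq0}[\gamma s-\Psi(\gamma)].
\end{equation}
\end{proposition}

\noindent{\bf Remark.} Positivity of $\Theta$ is implicit in \cite{JNXX}, since the bound involves $\delta/\Theta$. The statement there also notes that $\Psi_*\geq0$. This holds when $\Psi(0)=0$ (take $\gamma=0$) and fails at $s=0$ otherwise. The bound (\ref{eq:worst}) is valid in both cases.

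\vspace{.1in}\noindent
{\bf Proof.} $1^\circ$. Let $\cF_0\subset\cF_1\subset\cdots$ be any filtration, and let $Y_t$ be real $\cF_t$-measurable variables with $\bE\{e^{Y_t}|\cF_{t-1}\}\leq1$. We claim that for every $N\geq0$ and every real $\cF_0$-measurable $x$,
\begin{equation}\label{eq:tail}
\Prob\{Y_1+\cdots+Y_N>x\,|\,\cF_0\}\leq e^{-x}.
\end{equation}
For $N=0$ this says $\mathbf{1}_{\{x<0\}}\leq e^{-x}$. For $N\geq1$, apply the case $N-1$ to $Y_2,\ldots,Y_N$, the filtration starting at $\cF_1$, and the threshold $x-Y_1$. The left-hand side of (\ref{eq:tail}) is then
\begin{equation}\label{eq:step}
\bE\big\{\Prob\{Y_2+\cdots+Y_N>x-Y_1\,|\,\cF_1\}\,\big|\,\cF_0\big\}\leq\bE\{e^{Y_1-x}|\cF_0\}\leq e^{-x}.
\end{equation}

\noindent $2^\circ$. Fix $j\leq m$, $\alpha>0$ and a sign. Take $\cF_t=\sigma(\upsilon^t,H_{t+1})$ and
\[
Y_t=\pm\frac{[E_t\xi_t]_j}{N\alpha}-\Psi_t\Big(\frac{\Theta_{tj}}{N\alpha}\Big).
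\]
The condition $\bE\{e^{Y_t}|\cF_{t-1}\}\leq1$ is exactly (\ref{eq:mgf}) at $h=\mp E_t^Te_j/(N\alpha)$, a vector which is fixed once $(\upsilon^{t-1},H_t)$ is given. Adding (\ref{eq:tail}) over the two signs and taking expectations, we get
\begin{equation}\label{eq:master}
\Prob\left\{|[G]_j|>\alpha x+\alpha\sum_{t=1}^N\Psi_t\Big(\frac{\Theta_{tj}}{N\alpha}\Big)\right\}\leq2e^{-x}\qquad\forall x\in\bR.
\end{equation}

\noindent (i): Put $x=\ln(2K/\epsilon)$ and add (\ref{eq:master}) over $\alpha=\alpha_1,\ldots,\alpha_K$.

\vspace{.05in}
\noindent (ii): For $\gamma>0$, put $\alpha=\Theta/(N\gamma)$ and $x=N[\gamma\delta/\Theta-\Psi(\gamma)]$. The threshold in (\ref{eq:master}) is at most $\alpha[x+N\Psi(\gamma)]=\delta$, so adding over $j$ gives $\Prob\{\|G\|_\infty>\delta\}\leq2me^{-x}$. Since $\Psi$ is continuous at $0$, the supremum of $x$ over $\gamma>0$ is $N\Psi_*(\delta/\Theta)$. \qed

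\vspace{.1in}\noindent
{\bf Remark (uniformity in time).} The same induction proves (\ref{eq:tail}) with the sum replaced by $M=\max_{0\leq n\leq N}(Y_1+\cdots+Y_n)$. Indeed, on $\{x<0\}$ there is nothing to prove. On $\{x\geq0\}$, for $N\geq1$, we have $M>x$ exactly when $\max_{1\leq n\leq N}(Y_2+\cdots+Y_n)>x-Y_1$, and (\ref{eq:step}) applies with this maximum in place of the sum. Hence (\ref{eq:online}) and (\ref{eq:worst}) also bound the probability of a violation at {\sl some} time $n\leq N$, where the sums over $t$ are cut at $n$ and the factors $1/N$ are kept. This is the strengthening usually obtained from Ville's inequality \cite{HRMS}.

\subsection{Accuracy of the estimate}

For completeness we include the deterministic step from $F(\beta)$ to the recovery error. The error estimate follows \cite{JNXX20,JNXX}; see also \cite{JN}. We arrange it so that one inequality yields uniqueness as well. Leaving aside the trivial case when $\cB$ is a point, let $\theta_p$, $p\in[1,\infty]$, be the largest $\theta$ such that
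\[
\langle F(w)-F(z),w-z\rangle\geq\theta\|w-z\|_p^2\qquad\forall w,z\in\cB.
\]
By equivalence of norms, $\theta_p>0$ implies $\theta_1>0$.

\begin{proposition}[Recovery error; {\cite[Proposition 4.2]{JNXX}}]
On every trajectory with $\theta_p>0$, the VI has exactly one weak solution $\widehat\beta$. It is also the only strong solution, and
\[
\|\widehat\beta-\beta\|_p\leq\|F(\beta)\|_\infty/\sqrt{\theta_p\theta_1}.
\]
\end{proposition}

\noindent{\bf Proof.} Let $z$ be any strong solution. For $w\in\cB$ and $q\in\{1,p\}$ we have $\langle F(w),w-z\rangle\geq\langle F(w)-F(z),w-z\rangle\geq\theta_q\|w-z\|_q^2$. Taking the geometric mean,
\begin{equation}\label{eq:growth}
\langle F(w),w-z\rangle\geq\sqrt{\theta_p\theta_1}\,\|w-z\|_p\|w-z\|_1.
\end{equation}
In particular, $z$ is a weak solution. If $z'$ is any weak solution and $w=(z+z')/2$, the left-hand side of (\ref{eq:growth}) equals $-\langle F(w),w-z'\rangle\leq0$, which forces $z'=z$. For $w=\beta$, the left-hand side is at most $\|F(\beta)\|_\infty\|\beta-z\|_1$, which gives the error bound. \qed

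\section{Illustrations: Sharpness of the Constants}\label{sec:sharp}

The factors $2m$ and $2K$ come from simply adding probabilities. Two examples show that a more elaborate proof could not reduce them. In both, $\Phi_t\equiv0$ and $E_t$, $P_t$ are identity matrices, so that $\Theta_{tj}=1$.

\paragraph{The worst-case bound.} Let $\zeta_t$ be independent and uniform on $\{\pm e_1,\ldots,\pm e_m\}$. The convex function $m^{-1}\sum_j\cosh[h]_j$ attains its maximum over an $\ell_1$-ball at a vertex, so (\ref{eq:mgf}) holds with
\[
\Psi_t(r)=\Psi(r)=\ln\big(1+(\cosh r-1)/m\big).
\]
For $1-1/N<\delta<1$, the event $\|G\|_\infty>\delta$ means that all $N$ responses coincide, and its probability is $(2m)^{1-N}$. As $\delta\uparrow1$, we have $\Psi_*(\delta)\uparrow\sup_{\gamma\geq0}[\gamma-\Psi(\gamma)]=\ln(2m)$. Thus the right-hand side of (\ref{eq:worst}), with $\Theta=1$, tends to the same value $(2m)^{1-N}$.

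\paragraph{The online bound.} Take scalar responses, $m=1$, $N=K$, $0<q<\epsilon/K$ and $y>1$. As long as all earlier responses vanish, let $\zeta_t=\pm y^{2t}$ with probability $q/2$ each, and $\zeta_t=0$ otherwise. After the first nonzero response, let all responses be zero. Then (\ref{eq:mgf}) holds with equality for $\Psi_t(r)=\ln(1-q+q\cosh(y^{2t}r))$ in the first regime and $\Psi_t\equiv0$ in the second.

Choose $\alpha_i=y^{2i-1}/N$. If the nonzero response occurs at time $i\leq N$, then
\[
\frac{|G|}{\alpha_i}-\sum_{t=1}^N\Psi_t\Big(\frac1{N\alpha_i}\Big)=y-\sum_{t=1}^i\ln\big(1-q+q\cosh(y^{1-2(i-t)})\big).
\]
As $y\to\infty$, the terms with $t<i$ tend to zero, and the whole expression tends to $\ln(2/q)>\ln(2K/\epsilon)$. For large $y$, the event in (\ref{eq:online}) therefore has probability at least $1-(1-q)^K$. This exceeds $\epsilon-\epsilon^2/2$ when $q$ is close to $\epsilon/K$. Replacing $2K$ by $2cK$ with $0<c<1$ amounts to replacing $\epsilon$ by $\epsilon/c$ in the threshold, so it would make (\ref{eq:online}) false for small $\epsilon$.

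\section{Conclusion}

Both concentration bounds of \cite{JNXX} are instances of (\ref{eq:master}), summed over the grid in one case and over the coordinates in the other. The dependence between observations is handled entirely by the conditioning step (\ref{eq:step}).

\end{document}
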